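# The Approximation Threshold of Social Influence Maximization with Few Crowd Hyperedges and a Candidate Seed Set

Claude

*Autonomous unpublished manuscript*

**Abstract**—Zhu et al. model crowd influence by directed hyperedges and give a sandwich algorithm whose ratio depends on the data. We determine how far this guarantee can be improved when crowd hyperedges are few and the $k$ seeds must come from a given candidate set $C$. Let $r=\sum_e(|H_e|-1)$, where $H_e$ is the head set of $e$. For every fixed $r\ge1$, it is NP-hard to achieve ratio $(1-1/e)^{r+1}+\epsilon$. Our main result is a matching randomized $((1-1/e)^{r+1}-\epsilon)$-approximation under the independent cascade model, with no assumption on the ordinary edges or on the probabilities. For fixed $r$ and $\epsilon$ it runs in time $n^{O(1+\log(|C|/k))}$. This is quasi-polynomial in general and polynomial when $k=\Omega(|C|)$. We also obtain a smaller constant ratio in polynomial time, and show that $O_\epsilon(\log n)$ crowd hyperedges already make ratio $n^{-1+\epsilon}$ NP-hard. Both hardness proofs use the candidate set.

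**Index Terms**—Social influence maximization, independent cascade, crowd influence, hardness of approximation, directed percolation

## 1 Introduction

Influence maximization asks for $k$ seed users who activate as many users as possible. Zhu, Zhu, Ghosh, Wu and Yuan [1] add crowd influence to this problem. A hyperedge $(H_e,w)$ may activate $w$ only after all nodes of $H_e$ are active. They call the resulting problem SIMPH and approximate it through submodular lower and upper bounds.

Two features of their work motivate our question. First, crowd hyperedges can be scarce: their first dataset has 479 of them and 142,760 ordinary edges. Second, their algorithm passes through a formulation in which only the nodes of a candidate set may be seeded. We ask how much each crowd hyperedge costs in approximability when seeds are restricted in this way.

It is not clear beforehand that even one hyperedge allows a constant ratio. With a head set $\{a,b\}$, one must maximize the probability of reaching both $a$ and $b$. If the reverse reachable sets of $a$ and $b$ had an arbitrary joint distribution, they could be the two ends of a random edge, and the problem would contain densest $k$-subgraph. We show that independent cascades are much better behaved. For quasi-polynomial algorithms, each of a fixed number of two-node head sets costs exactly one more factor of $1-1/e$.

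### 1.1 Related Works

Kempe et al. [2] obtain ratio $1-1/e-\epsilon$ on ordinary graphs, which is optimal by Feige's theorem [3]. The sandwich strategy used in [1] is due to Lu et al. [4].

With unboundedly many large hyperedges, Hung et al. [5] prove hardness within $n^{1-\epsilon}$ and give an $n$-approximation. Schoenebeck and Tao [6] prove polynomial hardness for mildly non-submodular activation rules. Li et al. [7] obtain ratio $(1-\epsilon)^\ell(1-1/e)$ when $\ell$ nodes are $\epsilon$-almost submodular. Their result does not cover a pure crowd hyperedge, where a single head node has no effect. To our knowledge, no constant ratio was known for one crowd hyperedge and an arbitrary candidate set.

Our algorithm borrows the concavity of Poisson rounding [8], the guessing of small samples of an optimal solution [9], and multiplicative weights [10]. Using extra seeds to remove large marginal gains is also a familiar device; see [11] for a recent use.

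The analysis uses three classical correlation inequalities [12], [13], [14], and a new estimate for directed percolation (Lemma 4.1). That estimate is in the spirit of the gluing inequality of Kozma and Nitzan [15], recently proved for undirected graphs (see [16]), but does not use it. Tracking a martingale along a cluster exploration goes back at least to [17].

### 1.2 Contributions

For SIMPH with a candidate set, we prove the following.

1. Ratio $(1-1/e)^{r+1}+\epsilon$ is NP-hard for fixed $r$. Ratio $n^{-1+\epsilon}$ is NP-hard for $r=O_\epsilon(\log n)$ (Theorem 3.1).
2. The objective lies between the maximum and the sum of certain products of coverage functions. This gives a randomized polynomial-time constant ratio for fixed $r$ (Corollary 4.1).
3. For fixed $r$ and $\epsilon$, ratio $(1-1/e)^{r+1}-\epsilon$ is attainable in randomized quasi-polynomial time (Theorem 5.1).

Section 2 formulates the problem. Section 3 gives the hardness results and two basic properties. Section 4 develops the bounds, Section 5 presents the algorithm, and Section 6 concludes. Table 1 lists the main symbols.

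**TABLE 1. Frequently Used Notation**

| Notation | Description |
|---|---|
| $n$, $C$, $k$ | Number of nodes, candidate set, budget |
| $K$ | Union of the head sets of the crowd hyperedges |
| $R(S)$ | Nodes reached from $S$ by live ordinary edges |
| $\mathrm{cl}(S)$ | Nodes activated from $S$ using all live hyperedges |
| $v$ | A uniformly random target node |
| $p(S)$ | $\Pr[v\in\mathrm{cl}(S)]$ |
| $O$, $\mu$ | An optimal set of exactly $k$ seeds, and $p(O)$ |

## 2 Problem Formulation

### 2.1 Independent Cascade Model

Let $G=(V,E,P)$ be a directed hypergraph. A hyperedge $e=(H_e,w)$ is an *ordinary edge* if $|H_e|=1$ and a *crowd hyperedge* if $|H_e|\ge2$. Parallel ordinary edges are merged. Put $r=\sum_e(|H_e|-1)$, so that $|K|\le2r$. We assume $r\ge1$.

In a *world* $\omega$, each $e$ is live independently with probability $P_e$. The set $\mathrm{cl}_\omega(S)$ is the least superset of $S$ that contains $w$ whenever it contains the head set of a live hyperedge $(H_e,w)$. The set $R_\omega(S)$ is defined in the same way from ordinary edges only.

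We use three known inequalities.

- **Harris [12].** Increasing functions of $\omega$ are positively correlated. An increasing and a decreasing function are negatively correlated.
- **BK [13].** The probability that several increasing events are witnessed by pairwise disjoint sets of live edges is at most the product of their probabilities.
- **BHK [14, Theorem 3.2].** In a directed graph with independent edges, conditioned on $R(Z)\cap X=\emptyset$, decreasing functions of $R(Z)$ are positively correlated. (A source set $Z$ reduces to one source by adding a root.)

For decreasing $\varphi$ and $X\subseteq X'$, BHK gives

$$\mathbb E[\varphi(R(Z))\mid R(Z)\cap X=\emptyset]\le\mathbb E[\varphi(R(Z))\mid R(Z)\cap X'=\emptyset]\tag{1}$$

whenever both sides are defined.

### 2.2 Influence Maximization with a Candidate Set

Given $C\subseteq V$ and $1\le k\le|C|$, the problem is

$$\max\ \sigma(S)=\mathbb E|\mathrm{cl}(S)|\qquad\text{s.t. } S\subseteq C,\ |S|\le k.$$

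We work with $p(S)=\sigma(S)/n$, defined for all $S\subseteq V$. Since $\mu\ge1/n$, polynomially many simulations estimate $p(S)$ to within $\epsilon\mu$. Running times omit factors polynomial in the bit length of the probabilities.

The candidate set matters. If $C=V$ and $r$ is fixed, one can seed the tails of all crowd hyperedges and continue greedily, or enumerate all solutions when $k$ is small. This gives ratio $1-1/e-\epsilon$.

## 3 Properties of Influence Maximization with Few Hyperedges

### 3.1 Hardness Results

**Theorem 3.1.** *Fix $\epsilon>0$. The following ratios are NP-hard for SIMPH with a candidate set, even on acyclic hypergraphs with head sets of size at most two:*

*(a) $(1-1/e)^{r+1}+\epsilon$, for every fixed $r\ge1$;*

*(b) $n^{-1+\epsilon}$, for $r=O_\epsilon(\log n)$.*

**Proof.** For every $\zeta>0$, it is NP-hard to distinguish set systems in which $k$ sets cover all $m$ elements from those in which any $k$ sets cover at most a fraction $1-1/e+\zeta$ [3]. By duplicating elements, we may assume that $m$ is large.

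Create a node for each set and each element, $n_0$ nodes in total. The set nodes are the candidates, and each points to its elements. Add nodes $a_0,\dots,a_r$, with an edge of probability $\alpha/m$ from every element to every $a_i$. Put $b_0=a_0$, and add new nodes $b_i$ with hyperedges $(\{b_{i-1},a_i\},b_i)$ for $1\le i\le r$. Finally, let $b_r$ point to $W$ leaves. All unspecified probabilities are $1$.

If $S$ covers a fraction $z$ of the elements, the $a_i$ become active independently with probability $q(z)=1-(1-\alpha/m)^{zm}$. Hence

$$0\le\sigma(S)-Wq(z)^{r+1}\le n_0+2r+1.$$

(a) Take $\alpha=\zeta$ and $W=\lceil(n_0+2r+1)/\zeta^{r+2}\rceil$. We have $q(z)\le\zeta z$ and $q(1)\ge\zeta(1-\zeta)$. The ratio between the optima in the two cases is therefore at most

$$\frac{(1-1/e+\zeta)^{r+1}+\zeta}{(1-\zeta)^{r+1}},$$

which tends to $(1-1/e)^{r+1}$ as $\zeta\to0$.

(b) Let $\zeta\le\min\{\epsilon/3,0.03\}$, so that $z\le2/3$ in the second case. Define $y,y'$ by $e^{-y}=1-e^{-\alpha}$ and $e^{-y'}=1-e^{-3\alpha/4}$. Choose the constant $\alpha$ so large that $y\le\zeta y'$. For large $m$, we have $q(1)\ge e^{-y}$ and $q(2/3)\le e^{-y'}$.

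Take $W=n_0^{\lceil1/\zeta\rceil}$ and $r+1=\lceil(\ln W)/y'\rceil$. The optimum is $\Omega(W^{1-\zeta})$ in the first case and $O(W^\zeta)$ in the second, while $n=\Theta(W)$. □

### 3.2 Structure of the Objective Function

**Lemma 3.1.** *If $w\in\mathrm{cl}_\omega(S)$, then $w\in\mathrm{cl}_\omega(S')$ for some $S'\subseteq S$ with $|S'|\le r+1$.*

**Proof.** For every active non-seed, choose a hyperedge that first activates it. Let $X$ consist of $w$ and its ancestors under these choices. Each node of $X\setminus\{w\}$ lies in the chosen head set of a node of $X\setminus S$. The chosen hyperedges are distinct, so $|X|-1\le|X\setminus S|+r$. Take $S'=X\cap S$. □

**Lemma 3.2.** *Suppose that $R_\omega(X)=X$, and that $\omega'$ agrees with $\omega$ except on ordinary edges starting in $X$. Then for all $Y\subseteq V$,*

$$\mathrm{cl}_\omega(X\cup Y)\subseteq X\cup\mathrm{cl}_{\omega'}(Y\cup(X\cap K)).$$

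*Consequently, condition on $X=R(S)$ and on the ordinary edges starting in $X$, and put $J=X\cap K$. For $w\notin X$, the conditional probability of $w\in\mathrm{cl}(S\cup Y)$ is at most the unconditional probability of $w\in\mathrm{cl}(Y\cup J)$.*

**Proof.** It suffices to show that the right side is closed in $\omega$. A live ordinary edge starting in $X$ ends in $X$. Any other live hyperedge is also live in $\omega'$. If its head set lies in the right side, then it lies in $\mathrm{cl}_{\omega'}(Y\cup(X\cap K))$, and so does its tail.

For the consequence, obtain $\omega'$ by resampling the revealed edges. It is then a fresh world, independent of what was revealed. □

## 4 Lower Bound and Upper Bound

### 4.1 A Sandwich by Products

The bounds of [1] can fail with one hyperedge. Let $k=2$ and $C=\{a,b,d_1,d_2\}$, with all probabilities $1$. Let $\{a,b\}$ activate a node with $W$ leaves, and give each $d_i$ two leaves. The greedy solution and the maximizers of both bounds of [1] activate at most six nodes, whereas the optimum is $W+3$. Products of coverage functions avoid this loss.

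For nonempty $B\subseteq K$, let $c_B(S)=\Pr[B\subseteq R(s)\text{ for some }s\in S]$. This is a coverage function. For a family $\mathcal B$ of at most $k$ disjoint nonempty subsets of $K$, put

$$p_{\mathcal B}(S)=p\Big(\bigcup\mathcal B\Big)\prod_{B\in\mathcal B}c_B(S)\quad(\mathcal B\ne\emptyset),\qquad p_\emptyset(S)=\Pr[v\in R(S)].$$

There are at most $(2r+1)^{2r}$ such families.

**Theorem 4.1.** *If $|S|\le k$, then $\max_{\mathcal B}p_{\mathcal B}(S)\le p(S)\le\sum_{\mathcal B}p_{\mathcal B}(S)$.*

**Proof.** The lower bound is Harris's inequality, applied for each value of $v$. For the upper bound, Lemma 3.2 gives

$$p(S)\le p_\emptyset(S)+\sum_{J\ne\emptyset}\Pr[R(S)\cap K=J]\,p(J).$$

Write $S=\{s_1,s_2,\dots\}$. The sets $R(s_i)\setminus R(\{s_1,\dots,s_{i-1}\})$ are disjoint, and each nonempty one is spanned by a live tree rooted at $s_i$. Their nonempty intersections with $K$ partition $J$. By BK, a given partition $\mathcal B$ arises with probability at most $\prod_{B\in\mathcal B}c_B(S)$. □

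**Corollary 4.1.** *A randomized algorithm achieves ratio $(r+1)^{-O(r)}$ in time $(r+1)^{O(r)}n^{O(1)}$.*

**Proof.** For each family of size $j\ge1$, run the greedy algorithm with $\lfloor k/j\rfloor$ seeds on each of its $c_B$, and take the union. Also run it with $k$ seeds on $p_\emptyset$. Return the set with the best estimated value.

Some family has $p_{\mathcal B}(O)\ge\mu/(2r+1)^{2r}$. All its factors are at least this large, so sampling within the stated time is accurate enough. If $\mathcal B=\emptyset$, we are done. Otherwise, since $1-(1-1/k)^{\lfloor k/j\rfloor}\ge3/(8j)$, each run obtains at least $c_B(O)/(4j)$ after sampling error. The union has value at least $(4j)^{-j}p_{\mathcal B}(O)$, and $j\le2r$. □

Thus $r=o(\log n/\log\log n)$ allows ratio $n^{-o(1)}$ in polynomial time, which nearly matches the number of hyperedges in Theorem 3.1(b).

### 4.2 An Upper Bound for Exceptional Cascades

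Our main algorithm conditions on the cascade $U$ of a preliminary seed set. A seed that rarely reaches a set $B$ outside $U$ might do so with high probability for a few exceptional values of $U$. Markov's inequality alone does not prevent these values from carrying all of its contribution. The next lemma bounds their total contribution over all seeds.

**Lemma 4.1.** *Let $Z,B,O\subseteq V$ be arbitrary. Put $U=R(Z)$, $\mathcal D=\{U\cap B=\emptyset\}$ and $I_o=\{B\subseteq R(o)\}$. Let $N$ count the $o\in O$ for which $I_o$ holds. Let $\mathcal E$ be an increasing event, and let $\varphi_o\ge0$ be decreasing set functions with $\mathbb E\varphi_o(U)\le1$. For $L\ge1$, $0<\delta<1$ and $M=e^{1/\delta^2}$,*

$$\sum_{o\in O}\Pr[\mathcal E,\ \mathcal D,\ I_o,\ N\le L,\ \varphi_o(U)>M]\le10\,\delta L\Pr[\mathcal E].$$

**Proof.** We explore backwards from $B$. Start with $X=B$. At each step, reveal an unrevealed ordinary edge $(w,z)$ with $z\in X$, and add $w$ to $X$ if the edge is live. Conditionally on the history, define

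$$f=\Pr[\mathcal D],\qquad y=\mathbb E[\mathbf 1_{\mathcal E}\min(N,L)],\qquad\pi_o=\Pr[\mathcal E,\mathcal D,I_o,N\le L],$$

$$g_o=\mathbb E[1+\varphi_o(U)\mid\mathcal D],\qquad\Psi=\sum_o\pi_o\ln g_o\ge0,$$

with $\Psi=0$ if $f=0$. Stop when $f<\delta$ or no such edge remains. The unrevealed hyperedges stay independent, so Harris's inequality gives

$$\sum_o\pi_o\le fy.\tag{2}$$

*First, we bound the drift of $\Psi$.* Let the next edge $(w,z)$ have probability $q$. We may assume $0<q<1$. Use superscripts $1$ and $0$ for the values after it is found live or not live. Put $a=f^0-f^1\ge0$ and $d=y^1-y^0\ge0$. We claim that

$$\mathbb E[\Delta\Psi]\le\delta^{-1}q(1-q)\,a\,(d+ay^1).\tag{3}$$

If $f^1=0$, then $\pi_o^1=0$ and $g_o^0=g_o$, so the drift is zero. Assume $f^1>0$.

After the step, $\mathcal D$ says that $Z$ does not reach $X\cup\{w\}$ (live case) or $X$ (other case) through unrevealed edges. On $\mathcal D$, the set $U$ is the reach of $Z$ through those edges. So (1) gives $g_o^0\le g_o^1$, and hence $g_o\le g_o^1$. Also $f^1g_o^1\le fg_o$, because $(1+\varphi_o(U))\mathbf 1_{\mathcal D}$ is decreasing. Therefore

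$$0\le\ln\frac{g_o^1}{g_o}\le\ln\frac f{f^1}\le\frac{(1-q)a}{f^1}.$$

Since $fg_o=qf^1g_o^1+(1-q)f^0g_o^0$, concavity of the logarithm gives

$$qf^1\ln\frac{g_o^1}{g_o}+(1-q)f^0\ln\frac{g_o^0}{g_o}\le0.$$

Combining these two facts,

$$\mathbb E[\Delta\Psi]=\sum_o\Big(q\pi_o^1\ln\frac{g_o^1}{g_o}+(1-q)\pi_o^0\ln\frac{g_o^0}{g_o}\Big)\le\frac{q(1-q)a}{f^1}\sum_o\Big(\pi_o^1-\frac{f^1}{f^0}\pi_o^0\Big)^+.\tag{4}$$

Next, $\sum_o(\pi_o^1-\pi_o^0)^+\le d$. To see this, fix all other hyperedges. If $\mathcal D\cap\{N\le L\}$ fails when the edge is live, none of the indicators defining the $\pi_o$ increases. If it holds, it also holds when the edge is not live. In that case no indicator decreases, and their sum equals $\mathbf 1_{\mathcal E}\min(N,L)$ in both states.

Now write

$$\pi_o^1-\frac{f^1}{f^0}\pi_o^0=\frac{f^1}{f^0}(\pi_o^1-\pi_o^0)+\frac a{f^0}\pi_o^1.$$

By (2), the last sum in (4) is at most $(f^1/f^0)(d+ay^1)$. As $f^0\ge f\ge\delta$, this proves (3).

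*Second, we sum the drifts.* The expected increment of $y(2-f)^2$ in the same step is

$$q(1-q)\,a\,\big(ay^0+d(4-f-f^1)\big)\ \ge\ q(1-q)\,a\,(ay^1+d).$$

Thus $\Psi-y(2-f)^2/\delta$ is a supermartingale. The process $y$ is a martingale, with initial value $\bar y\le L\Pr[\mathcal E]$. Initially $\Psi\le f\bar y\ln(1+1/f)\le\bar y$. Since $1\le(2-f)^2\le4$, at the stopping time we have $\mathbb E\Psi\le4\bar y/\delta$.

*Finally, we condition on the history at the stopping time.* Histories with $f<\delta$ contribute at most $\delta\bar y$ to the sum in the lemma, by (2). In the other histories the exploration is complete, so $f=1$, and $N$ and all $I_o$ are determined.

In such a history, the terms with $g_o>\sqrt M$ sum to at most $\Psi/\ln\sqrt M=2\delta^2\Psi$. They contribute at most $8\delta\bar y$ in expectation. For the remaining terms, $\{\varphi_o(U)>M\}$ is a decreasing event of conditional probability at most $M^{-1/2}\le\delta$. By Harris's inequality, each such term is at most $\delta\pi_o$, so together they contribute at most $\delta\bar y$. The total is at most $10\delta\bar y$. □

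## 5 An Algorithm Attaining the Threshold

Fix $r$ and $0<\epsilon<1/2$. Constants in this section depend only on $r$ and $\epsilon$. If $k$ is below a constant, we enumerate all solutions. We therefore assume that $k$ is large, and in particular that $k\ge r/\epsilon$.

A *fractional solution* is a vector $x\in\mathbb R_{\ge0}^C$ with sum $k$. Let $S_x$ contain each $s$ independently with probability $1-e^{-x_s}$. We seek an $x$ that is almost as good as $\mathbf 1_O$ under this rounding. The objective is not concave in $x$. However, we show that whenever $x$ is not good enough, an improving direction can be computed from one sampled world and a constant number of guessed optimal seeds.

### 5.1 Preliminary Seeds

By Lemma 3.1, a uniformly random $k$-subset $S'$ of a set $S\subseteq C$ with $|S|\ge k$ satisfies

$$\mathbb Ep(S')\ge\big((k-r)/|S|\big)^{r+1}p(S).\tag{5}$$

Hence every $S\subseteq C$ satisfies

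$$p(S)\le(1+2|S|/k)^{r+1}\mu.\tag{6}$$

The size of $S_x$ is dominated by a Poisson variable of mean $k$. So there is a constant $\kappa\ge4$ such that $\mathbb Ep(S\cup S_x)\le\kappa\mu/4$ whenever $S\subseteq C$ and $|S|\le4k$.

A *type* is a nonempty subset of $K$ or the symbol $\star$. There are $t=2^{|K|}$ types. Put $m_J(S)=\Pr[J\subseteq R(S)]$ for $J\subseteq K$, and $m_\star(S)=\Pr[v\in R(S)]$. For a type $J$, let $\gamma_J$ be the least power of two that is at least $1/n$ and at least every feasible value of $m_J$. Put $\gamma_\emptyset=1$. Note that $\gamma_J\le1$ and $\gamma_\star\le2\mu$. The algorithm tries all $O(\log^tn)$ possibilities for these numbers, and we analyze the correct one.

**Lemma 5.1.** *Let $\Lambda=2t/\epsilon$. In polynomial time, with high probability, one can find $Z\subseteq C$ with $|Z|\le\epsilon k$ such that, for all $s\in C$ and all types $J$,*

$$m_J(Z\cup\{s\})-m_J(Z)\le\Lambda\gamma_J/k.\tag{7}$$

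**Proof.** Estimate each gain to within $\Lambda\gamma_J/(4k)$. While some estimate is at least $3\Lambda\gamma_J/(4k)$, add the corresponding $s$ to $Z$. This raises $m_J$ by at least $\Lambda\gamma_J/(2k)$. As long as $|Z|\le k$, we have $m_J(Z)\le\gamma_J$, so each type accounts for at most $2k/\Lambda$ steps. There are thus at most $\epsilon k$ steps. □

Fix this $Z$, and put $F(x)=\mathbb Ep(Z\cup S_x)$. Lemma 3.1 gives

$$F(\mathbf 1_O)\ge(1-1/e)^{r+1}\mu.\tag{8}$$

Given $(\omega,v)$, let $U=R(Z)$ and $D_s=R(s)\setminus U$. The type of a candidate $s$ is

$$\tau(s)=\begin{cases}\emptyset,&v\in U,\\ \star,&v\in D_s,\\ D_s\cap K,&\text{otherwise,}\end{cases}$$

where $\emptyset$ means that $s$ has no type. Let $Q=\{o\in O:\tau(o)\ne\emptyset\}$. For a fractional solution $x$ and $J\subseteq K$, put

$$u_J(\omega,v)=\Pr_{S_x}\big[v\in\mathrm{cl}_\omega(Z\cup O\cup S_x\cup J)\big].$$

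**Lemma 5.2.** *Let $\kappa_1=\Lambda(t\kappa+2)$. For all $J,J'\subseteq K$,*

$$\gamma_J\gamma_{J'}\,\mathbb Eu_{J\cup J'}\le\kappa\mu,\qquad\gamma_{J'}\,\mathbb E\big[|Q|\,u_{J'}\big]\le\kappa_1\mu,\qquad\mathbb E|Q|\le\kappa_1.$$

**Proof.** The first bound is immediate if $\gamma_J$ or $\gamma_{J'}$ is below $2/n$. Otherwise, choose feasible $S,S'$ with $m_J(S)\ge\gamma_J/2$ and $m_{J'}(S')\ge\gamma_{J'}/2$. Harris's inequality, applied for fixed $v$ and $S_x$, gives

$$\tfrac14\gamma_J\gamma_{J'}\mathbb Eu_{J\cup J'}\le\mathbb Ep(Z\cup O\cup S\cup S'\cup S_x)\le\kappa\mu/4.$$

By (7), a candidate has type $J$ with probability at most $\Lambda\gamma_J/k$. This gives the third bound.

For the second bound, fix $o\in O$. If $\tau(o)\notin\{\emptyset,\star\}$, then $v\notin R(Z\cup\{o\})$, and the set $J=R(Z\cup\{o\})\cap K$ is not contained in $U$. By (7), a given $J$ arises in this way with probability at most $\Lambda\gamma_J/k$, whatever $v$ is. Lemma 3.2, with $S=Z\cup\{o\}$, now gives

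$$\mathbb E[\mathbf 1_{\tau(o)\ne\emptyset}\,u_{J'}]\le\frac{\Lambda}{k}\Big(\gamma_\star+\sum_{\emptyset\ne J\subseteq K}\gamma_J\mathbb Eu_{J\cup J'}\Big).$$

Multiply by $\gamma_{J'}$, apply the first bound, and sum over $o$. □

### 5.2 Finding an Improving Direction

Set, in this order,

$$\eta=\frac\epsilon t,\quad L=\frac{4\kappa_1}\eta,\quad\delta=\frac\eta{40L\kappa},\quad M=e^{1/\delta^2},\quad L'=\frac{16M\Lambda\kappa_1}\eta,\quad\rho=\frac\eta{16M\Lambda(\kappa+1)}.$$

**Lemma 5.3.** *Given a fractional solution $x$, one can compute in randomized polynomial time a list of vectors in $[0,1]^C$ with the following property. If $F(x)<F(\mathbf 1_O)-\epsilon\mu$, then with probability at least $1-2^{-n}$ some listed $\theta$ satisfies $\langle\theta,\mathbf 1_O-x\rangle\ge\rho k/2$.*

**Proof.** We construct a vector with $\langle\theta,\mathbf 1_O-x\rangle\ge\rho k$. Estimating each coordinate to within $\rho/4$ then suffices.

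*Step 1: Changing one type at a time.* Fix $(\omega,v)$. Call a family $\mathcal A$ of types *winning* if $\star\in\mathcal A$ or $v\in\mathrm{cl}(Z\cup\bigcup\mathcal A)$. By Lemma 3.2 with $\omega'=\omega$, we have $v\in\mathrm{cl}(Z\cup S)$ exactly when the types occurring in $S$ form a winning family.

Let $\Phi(\nu)$ be the probability of winning when each type $B$ is included independently with probability $1-e^{-\nu_B}$. This function is increasing and concave in each coordinate separately. With $N_B(x)=\sum_{s:\tau(s)=B}x_s$, we have $F(x)=\mathbb E\Phi(N(x))$.

Order the types by increasing size, with $\star$ last. Let $\nu^B$ have coordinate $N_{B'}(x)$ for $B'\le B$ and $N_{B'}(\mathbf 1_O)$ for $B'>B$. Let $\Delta_B$ be the change in $\Phi(\nu^B)$ when coordinate $B$ is replaced by $N_B(\mathbf 1_O)$. These changes telescope:

$$\sum_B\mathbb E\Delta_B=F(\mathbf 1_O)-F(x).$$

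Fix a type $B$ with $\mathbb E\Delta_B\ge\eta\mu$.

Put $h=\partial_B\Phi(\nu^B)$. This is the probability that the random family is not winning but becomes winning when $B$ is added. By concavity,

$$\Delta_B\le h\,\big(N_B(\mathbf 1_O)-N_B(x)\big).\tag{9}$$

If $B=\star$, then $h$ does not depend on $O$. Take $\theta_s=k\,\mathbb E[h\mathbf 1_{\tau(s)=\star}]/(\Lambda\gamma_\star)$. By (7), $\theta_s\in[0,1]$. By (9), $\langle\theta,\mathbf 1_O-x\rangle\ge\eta k/(2\Lambda)\ge\rho k$.

From now on, let $B\subseteq K$. The random family can be realized by the types of a subset of $S_x\cup O$. Hence $h\le u_B$ and $\Phi(\nu^B)+\Delta_B\le u_\emptyset$. Concavity also gives $hN_B(x)\le\Phi(\nu^B)$, so $\Delta_B\le u_\emptyset-hN_B(x)$.

Use this last bound when $|Q|>L$, and use (9) otherwise. By Lemma 5.2, $\mathbb E[u_\emptyset\mathbf 1_{|Q|>L}]\le\eta\mu/4$. We obtain

$$\mathbb E\big[hN_B(\mathbf 1_O)\mathbf 1_{|Q|\le L}\big]-\mathbb E\big[hN_B(x)\big]\ge3\eta\mu/4.\tag{10}$$

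*Step 2: Removing exceptional cascades.* Let $A_s(X)$ be the probability that $s$ reaches every node of $B$ by live ordinary paths avoiding $X$. This function is decreasing, and $\mathbb EA_s(U)=\Pr[B\subseteq D_s]\le\Lambda\gamma_B/k$ by (7). So $\varphi_s=kA_s/(\Lambda\gamma_B)$ satisfies the hypothesis of Lemma 4.1.

Suppose $o\in O$ has type $B$. Then $U\cap B=\emptyset$, and every optimal seed that reaches all of $B$ belongs to $Q$. Also $h\le u_B=u_\emptyset$, since $B\subseteq R(O)$.

Apply Lemma 4.1 for fixed $v$ and $S_x$, with $\mathcal E=\{v\in\mathrm{cl}(Z\cup O\cup S_x)\}$, and then average. The seeds with $\varphi_o(U)>M$ contribute at most $10\delta L\,\mathbb Eu_\emptyset\le\eta\mu/4$ to the first term of (10). Therefore

$$\sum_{o\in O}\mathbb E\big[h\mathbf 1_{\tau(o)=B}\mathbf 1_{\varphi_o(U)\le M}\big]-\sum_{s\in C}x_s\,\mathbb E\big[h\mathbf 1_{\tau(s)=B}\big]\ge\eta\mu/2.\tag{11}$$

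*Step 3: Resampling one seed.* Let $\xi$ be an independent world. For $s\in C$, let $D$ be the set reached from $s$ by live ordinary edges of $\xi$ while avoiding $U=R_\omega(Z)$. This set is empty if $s\in U$. Define $\omega^s$ by taking the ordinary edges starting in $D$ from $\xi$, and everything else from $\omega$.

One can generate $\omega^s$ by exploring from $Z$, then from $s$, and then revealing the rest, always with fresh coins. So $\omega^s$ has the same law as $\omega$. In $\omega^s$, the reach of $Z$ is still $U$, and $D_s=D$. Define

$$b_s(\omega,v)=\mathbb E_\xi\big[(h\mathbf 1_{\tau(s)=B})(\omega^s,v)\big].$$

Then (11) remains true with $b_s$ in place of $h\mathbf 1_{\tau(s)=B}$, in both sums. The numbers $b_s$ have two useful properties.

First, *$b_s$ depends on $O$ only through $Q(\omega,v)$.* Suppose that in $\omega^s$ the seed $s$ has type $B$ and some $o\in O$ has a later type. A later type is $\star$ or is not contained in $B$. So $o$ reaches a node of $K\cup\{v\}$ outside $U\cup D$. The path avoids $U\cup D$, because this set is closed under the live ordinary edges of $\omega^s$. The path is therefore live in $\omega$, and $o\in Q(\omega,v)$. Thus, when $s$ has type $B$, we can compute $h(\omega^s,v)$ with $Q(\omega,v)$ in place of $O$.

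Second,

$$b_s\le u_B(\omega,v)\,A_s(U).\tag{12}$$

Indeed, $s$ has type $B$ in $\omega^s$ with conditional probability at most $A_s(U)$. When it does, we have $v\notin U\cup D$ and $(U\cup D)\cap K\subseteq U\cup B$. Lemma 3.2, applied in $\omega^s$ with $X=U\cup D$, then gives $h(\omega^s,v)\le u_B(\omega^s,v)\le u_B(\omega,v)$.

*Step 4: Choosing one world.* Let $\lambda(\omega,v)$ be the least power of two that is at least $(M\Lambda/k)(\gamma_Bu_B+1/n)$. Put $\theta_s=\min\{1,b_s/\lambda\}$. By (12), $\lambda\theta_s=b_s$ whenever $\varphi_s(U)\le M$, and always $0\le\lambda\theta_s\le b_s$. So (11) implies

$$\mathbb E\big[\lambda\langle\theta,\mathbf 1_O-x\rangle\big]\ge\eta\mu/2.\tag{13}$$

Lemma 5.2 and $\mu\ge1/n$ give

$$\mathbb E[k\lambda]\le2M\Lambda(\kappa+1)\mu,\qquad\mathbb E\big[k\lambda|Q|\big]\le4M\Lambda\kappa_1\mu,\qquad k\lambda\le4M\Lambda.$$

The inner product in (13) is at most $k$. Hence the pairs $(\omega,v)$ with $|Q|>L'$ contribute at most $\eta\mu/4$. Those with inner product below $\rho k$ contribute at most $\eta\mu/8$. It follows that

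$$\Pr\big[\,|Q|\le L'\text{ and }\langle\theta,\mathbf 1_O-x\rangle\ge\rho k\,\big]\ge\frac{\eta\mu}{32M\Lambda}=\Omega(1/n).$$

To build the list, draw polynomially many pairs $(\omega,v)$. For each pair, try every nonempty $B\subseteq K$, every $Q\subseteq C$ with $|Q|\le L'$, and every power of two $\lambda\in[n^{-2},4M\Lambda]$. Estimate the resulting $\theta$ by sampling $\xi$. Add the vector for type $\star$. Each vector is obtained from means of computable $[0,1]$-valued variables by scaling with a polynomial factor, so polynomially many samples give the required accuracy. □

### 5.3 Approximation Framework

**Algorithm 1. Search over Improving Directions**

**Input:** $G$, $C$, $k$, $\epsilon$. **Output:** A feasible seed set.

1. For every guess of $(\gamma_J)$, perform Steps 2–4.
2. Compute $Z$ by Lemma 5.1. Abandon the guess if $|Z|$ exceeds $\epsilon k$.
3. Build a tree of depth $1+\lceil16\rho^{-2}\ln(|C|/k)\rceil$, whose root is the vector with all entries $k/|C|$. A node $x$ has one child $x'$ for each $\theta$ listed by Lemma 5.3. Here $x'_s$ is proportional to $x_s(1+\rho\theta_s/4)$, and $\sum_sx'_s=k$.
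4. At every node $x$, sample $Z\cup S_x$ independently $\lceil n/\epsilon\rceil$ times. Replace each sample of size above $k$ by a uniformly random $k$-subset.
5. Estimate $p$ on all these sets to within $\epsilon/n$, and return the best.

**Theorem 5.1.** *For fixed $r\ge1$ and $\epsilon>0$, SIMPH with any candidate set $C$ has a randomized algorithm that, with high probability, returns a feasible $S$ with*

$$\sigma(S)\ge\big((1-1/e)^{r+1}-\epsilon\big)\,\sigma(O)$$

*in time $n^{O(1+\log(|C|/k))}$. The implied constant depends only on $r$ and $\epsilon$.*

**Proof.** The tree has polynomial branching, which gives the running time. Consider the correct guess, and define

$$H(x)=\frac1k\sum_{o\in O}\ln\frac1{x_o}.$$

At the root, $H=\ln(|C|/k)$. At every node, $H\ge0$ by Jensen's inequality.

Suppose $F(x)<F(\mathbf 1_O)-\epsilon\mu$. Move to the child $x'$ supplied by Lemma 5.3, and write $\beta=\rho/4$. Since $z-z^2\le\ln(1+z)\le z$ for $z\ge0$,

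$$H(x)-H(x')=\frac1k\sum_{o\in O}\ln(1+\beta\theta_o)-\ln\Big(1+\frac{\beta\langle\theta,x\rangle}k\Big)\ge\frac{\beta\rho}2-\beta^2=\frac{\rho^2}{16}.$$

This cannot continue down to a leaf. So with high probability some node satisfies $F(x)\ge F(\mathbf 1_O)-\epsilon\mu$.

It remains to round this $x$. By Chebyshev's inequality, $|S_x|>(1+\epsilon)k$ has probability at most $1/(\epsilon^2k)$. By (6) and Cauchy–Schwarz, this event contributes $O(\mu/\sqrt k)$ to $F(x)$, which is at most $\epsilon\mu$ for large $k$. Outside this event, $|Z\cup S_x|\le(1+2\epsilon)k$. By (5), reducing to $k$ seeds then retains in expectation a fraction at least $((1-\epsilon)/(1+2\epsilon))^{r+1}$ of the value.

Together with (8), a sample at this node has expected value at least $((1-1/e)^{r+1}-O(r\epsilon))\mu$. No feasible set has value above $\mu$. Hence a sample falls below its mean by at most $\epsilon\mu$ with probability at least $\epsilon$, and Step 4 finds such a sample with high probability. Step 5 loses at most $2\epsilon\mu$. Rescaling $\epsilon$ completes the proof. □

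## 6 Conclusion

We studied the model of Zhu et al. with a candidate seed set and a fixed value of $r$. By Theorems 3.1 and 5.1, the approximation threshold for randomized quasi-polynomial algorithms is exactly $(1-1/e)^{r+1}$, unless NP has such algorithms. With one two-node head set, the threshold is $(1-1/e)^2\approx0.3996$.

The constants in Algorithm 1 are very large, so it identifies the limit and is not a practical method. When $k=o(|C|)$, our polynomial-time guarantee is only the smaller constant of Corollary 4.1. Whether the threshold can be attained in polynomial time for all budgets remains open.
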